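\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Ex}{\mathbb{E}}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\bF{\mathbf{F}}
\def\mx{\mathcal{X}}
\def\mz{\mathcal{Z}}
\def\mv{\mathcal{V}}
\def\mR{\mathcal{R}}

\begin{document}
\title{On Entanglement Assistance in Source Networks\\ with an Informed Encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asking whether shared entanglement enlarges a classical rate region typically leads to an optimization over quantum registers of unbounded dimension. In this paper we avoid such optimizations for a large class of problems by converting quantum codes directly into classical ones. We consider one encoder who knows a finite-alphabet memoryless source and the side information of all decoders. She sends classical messages over noiseless links, each of which reaches an arbitrary subset of the decoders. We prove that if every decoder has to recover a function of the source, then multipartite entanglement of any finite dimension does not enlarge the rate region, and outside the classical region the probability of success decays exponentially. In particular, entanglement does not help in index coding, with one link or with several. For lossy problems, such as multiple descriptions, we reach the same conclusion under each of four hypotheses: the encoder can predict the reconstructions, the distortion constraints hold with certainty, the entanglement is pairwise, or there is only one link. The unrestricted lossy case remains open. The proofs use no characterization of the rate regions, which in general are unknown. Our main tool is a covering lemma in which probabilities are replaced by complex amplitudes.
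\end{abstract}

\section{Introduction}

A basic task of quantum information theory is to tell which classical communication problems benefit from shared entanglement. The usual approach has two steps. One first expresses the entanglement-assisted rate region in terms of auxiliary quantum registers, and then tries to replace these registers by classical random variables. Beigi and Gohari~\cite{BG} isolated the difficulty in the second step. They showed that conditioning on a quantum register is strictly richer than conditioning on a random variable, and pointed out that no general bound on the dimension of such a register is available.

Later work confirms that this obstacle is real. The infimum defining squashed entanglement need not be attained in finite dimension~\cite{AS}, auxiliary quantum registers cannot in general be compressed even approximately~\cite{WCDHW}, and classical entropy inequalities can fail for separable states~\cite{Fanizza}. Moreover, for many problems even the first step is out of reach. In index coding~\cite{BK,BBJK} the classical rate is unknown in general, and Shannon-type inequalities do not suffice to determine it~\cite{SunJafar}. The classical region for multiple descriptions~\cite{EGC,ZB} is unknown already for two descriptions.

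In this paper we skip both steps. We show that in a large class of networks a code that uses entanglement can be transformed into a classical code with essentially the same rates. So the two regions coincide, although we may know neither of them.

\subsection{Broadcast scenarios with an informed encoder}

Our networks have one encoder, $L$ noiseless classical links and $k$ decoders. Each decoder listens to some of the links and may have side information. The encoder is \emph{informed}: she knows the source and the side information of every decoder. All $k+1$ parties may share an entangled state, whose dimension is finite but otherwise unrestricted.

Our first main result (Theorem~\ref{thm:lossless}) concerns lossless problems, in which each decoder needs a function of a memoryless source. It says that \emph{entanglement does not enlarge the rate region of any such problem}, and that an exponential strong converse holds. The best known member of this class is index coding. The class also contains index coding over several links, combination networks, computation broadcast~\cite{SunJafarCB}, and the Gray-Wyner network~\cite{GW}, for which the question was raised in~\cite{BG}. Every classical converse for these problems, however it was proved, therefore remains valid in the presence of entanglement.

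Our second main result (Theorem~\ref{thm:lossy}) concerns lossy problems. It gives the same conclusion when the encoder can predict the decoders' outputs, when the distortion constraints hold with certainty, when the parties share only pairwise entanglement, or when there is only one link. In the last three cases we also prove a one-shot statement (Theorem~\ref{thm:oneshot}). We do not settle the lossy case in which all four hypotheses fail.

Let us compare these results with earlier ones. Entanglement does not increase the capacity of a classical point-to-point channel~\cite{BSST}, and the same holds for the butterfly network by a cut-set argument~\cite{LOW}. For zero-error transmission from one sender to many receivers, its advantage disappears once the number of receivers exceeds a threshold that depends on the channel and the block length~\cite{PSS}. Our theorems hold for any number of decoders. On the other hand, entanglement does help in zero-error channel coding~\cite{CLMW}, on multiple access channels~\cite{LALS}, on channels with causal state information~\cite{YJ}, in the simulation of correlations~\cite{BG}, and in zero-error source coding with side information~\cite{BBLPS}. In each of these examples a sender is ignorant of something that a receiver observes. The last one shows that the assumption of an informed encoder cannot simply be dropped.

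\subsection{A covering lemma for amplitudes}

Classical source codes are built with covering lemmas. One draws random codebooks and shows, by computing a second moment, that some tuple of messages is good for the observed source~\cite{EGC,EGvdM}. The random variable in this argument is a weighted count of the good tuples. Our starting point is that the weights may be complex numbers (Lemma~\ref{lem:cover}). The count is nonzero only if a good tuple exists, and its second moment is controlled by the partial sums of the weights, one for each subset of the links. This lets us use quantum amplitudes as weights, without destroying the interference among them. It remains to find suitable amplitudes.

\medskip
\noindent\textbf{Using the same state many times:}
The success probability $p$ of a quantum code is the expectation of a positive operator $\Omega$, so $\tr\,\Omega^n\geq p^n$. Computing the trace in a product basis, we find a \emph{product} vector $\ket\varphi$ with $\bra\varphi\Omega^n\ket\varphi\geq p^n/d$, where $d$ is the total dimension. This number is a sum of amplitudes of histories in which each party measures its own system $n$ times in a row. A classical decoder can sample its own history, and the partial sums over the other parties' histories are amplitudes of sequences of projections. For lossless problems we thus obtain a classical code for $n$ instances with success probability at least $2^{-L}d^{-2}p^{2n}$ (Theorem~\ref{thm:sim}). The dimension is paid for only once, so no bound on it is needed. The exponent $2$ is optimal (Proposition~\ref{prop:tight}).

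\medskip
\noindent\textbf{The closest product state:}
When many outputs are acceptable, we instead take amplitudes between the shared state and the product vector closest to it. For pairwise entanglement the ordinary probabilities suffice, thanks to the quantum Finner inequality of Renou et al.~\cite{Renou}.

\medskip
Several of these ingredients have earlier relatives. Sequential measurements were used to turn quantum strategies into classical ones in~\cite{KKMTV}, under an assumption of approximate commutation which we do not make. The closest product state defines the geometric measure of entanglement~\cite{WG}. For nonnegative weights, the hypothesis of our covering lemma is a variant of the spread condition of probabilistic combinatorics~\cite{FKNP,MNSZ}. Finally, we raise a small success probability to one by the classical method of covering a type class with permutations~\cite{Ahlswede}.

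\subsection{Organization of the paper}

Section~\ref{sec:notation} fixes the notation and defines the codes. The results on rate regions are stated in Section~\ref{sec:regions}. Section~\ref{sec:sim} contains the main ideas, namely the covering lemma and the two simulation theorems, and can be read independently of Section~\ref{sec:regions}. In Section~\ref{sec:proofs} we deduce the rate regions from the simulation theorems. Some standard lemmas and an example are left for the Appendix.

\section{Notations}\label{sec:notation}

We write $[N]=\{1,\dots,N\}$ and use boldface letters for quantum registers. All alphabets are finite and all Hilbert spaces are finite dimensional. The logarithm $\log$ is in base two, and $h(\cdot)$ is the binary entropy function.

A \emph{network} has links $l\in[L]$ and decoders $j\in[k]$. Decoder $j$ listens to a nonempty set of links $S_j\subseteq[L]$. The messages are $m=(m_1,\dots,m_L)$ with $m_l\in[M_l]$, and $m_T=(m_l)_{l\in T}$ for $T\subseteq[L]$. We denote by
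$$J(T)=\{j:\ S_j\subseteq T\}$$
the set of decoders that listen only to links in $T$.

A \emph{problem} on this network consists of an input set $\mx$, side information functions $y_j(x)$, output sets $\mz_j$, and a set $\mv(x)\subseteq\mz_1\times\dots\times\mz_k$ of acceptable outputs for each $x\in\mx$. It is of \emph{product type} if $\mv(x)=\mv_1(x)\times\dots\times\mv_k(x)$ for all $x$.

\begin{definition}
A \emph{classical code} of size $(M_1,\dots,M_L)$ consists of deterministic maps $x\mapsto m$ and $(y_j,m_{S_j})\mapsto z_j$.

A \emph{quantum code} of this size consists of a state on registers $\bA,\bB_1,\dots,\bB_k$ and of measurements. The encoder measures $\bA$ depending on $x$ and obtains $m$. Decoder $j$ measures $\bB_j$ depending on $(y_j(x),m_{S_j})$ and obtains $z_j$.

In both cases the code \emph{succeeds} if $z=(z_1,\dots,z_k)\in\mv(x)$.
\end{definition}

Two special kinds of quantum code will be needed.

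A \emph{predicting} code is a quantum code in which the encoder's measurement also returns a guess $\hat z$. It is said to succeed only if $z=\hat z\in\mv(x)$. This is the common reconstruction requirement of~\cite{Steinberg}, and it is automatic for classical codes. If every $\mv(x)$ is a single point, then every quantum code can be regarded as a predicting code with the same success probability.

A quantum code uses \emph{pairwise entanglement} if its state is a mixture of tensor products of bipartite states, one for each pair of the $k+1$ parties. Thus the decoders may be entangled with each other as well as with the encoder, and all parties may share randomness.

By adding local ancillas we may assume that all measurements are projective. We write $E(m|x)$, or $E(m,\hat z|x)$ for a predicting code, for the projections of the encoder, and $D_j(z_j|y_j,m_{S_j})$ for those of decoder $j$. Identity operators are omitted from tensor products.

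\section{Rate regions of networks with an informed encoder}\label{sec:regions}

Let $X_1,X_2,\dots$ be i.i.d.\ with distribution $\mu$ on $\mx$. In a code of block length $t$ the encoder observes $x^t=x_1\dots x_t$, and decoder $j$ observes $y_j(x_1)\dots y_j(x_t)$. The rate of link $l$ is $\frac1t\log M_l$. Since $X$ may be a tuple of correlated random variables, any joint distribution of sources and side information can be written in this way.

\subsection{Lossless problems}

Here decoder $j$ has to output $f_j(x_1)\dots f_j(x_t)$ for a given function $f_j$. A vector $R=(R_1,\dots,R_L)$ is achievable if there are codes with block lengths tending to infinity, rates at most $R_l+o(1)$, and success probability tending to one. Let $\mR^c$ and $\mR^q$ be the sets of vectors achievable by classical and by quantum codes.

\begin{theorem}\label{thm:lossless}
For every network, every finite-alphabet memoryless source, and all functions $y_j$ and $f_j$,
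$$\mR^q=\mR^c.$$
Moreover, for every $R\notin\mR^c$ there is $\epsilon>0$ such that every quantum code with rates at most $R_l$ and sufficiently large block length $t$ succeeds with probability at most $2^{-\epsilon t}$.
\end{theorem}

\noindent\textbf{Example (index coding).} Let $X$ be a tuple of independent uniform messages, and let $y_j$ and $f_j$ select some of its coordinates. For $L=1$ this is index coding, and Theorem~\ref{thm:lossless} says that entanglement among the server and the receivers does not reduce the broadcast rate. For $L>1$ we get index coding over several links. If in addition there is no side information, we get combination networks with arbitrary demands, in which the intermediate nodes copy their input.

\medskip
\noindent\textbf{Example (Gray-Wyner).} Let $X=(U_1,\dots,U_k)$, and let decoder $j$ demand $U_j$ from one common link and one private link. According to a result of Winter reported in~\cite[Section 3.1]{BG}, the entanglement-assisted region is generated by the tuples
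$$\big(I(X;\bF_1\dots\bF_k),\,H(U_1|\bF_1),\dots,H(U_k|\bF_k)\big).$$
By Theorem~\ref{thm:lossless} nothing is lost by taking all the registers $\bF_j$ to be copies of one classical random variable.

\subsection{Lossy problems}

Now each decoder has a distortion function $\Delta_j:\mx\times\mz_j\to[0,1]$. A code of block length $t$ succeeds with thresholds $(\delta_1,\dots,\delta_k)$ if the outputs $z_{j,1}\dots z_{j,t}$ satisfy
$$\frac1t\sum_{i=1}^t\Delta_j(x_i,z_{j,i})\leq\delta_j\qquad\text{for all }j.$$
This is a problem of product type. A pair $(R,\delta)$ is \emph{classically achievable} if there are classical codes with block lengths tending to infinity, rates at most $R_l+o(1)$, thresholds $\delta_j+o(1)$, and success probability tending to one. Multiple description coding is the case in which there is one decoder for each nonempty set of links.

\begin{theorem}\label{thm:lossy}
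Consider a sequence of quantum codes with block lengths $t\to\infty$, rates at most $R_l+o(1)$ and thresholds $\delta_j+o(1)$. Suppose that one of the following holds.
\begin{enumerate}
\item[\rm(a)] The codes are predicting codes and succeed with probability $2^{-o(t)}$.
\item[\rm(b)] The codes succeed with certainty on a set of source sequences of probability $2^{-o(t)}$.
\item[\rm(c)] The codes use pairwise entanglement and succeed with probability $2^{-o(t)}$.
\item[\rm(d)] There is one link, and the codes succeed with probability $2^{-o(t)}$.
\end{enumerate}
Then $(R,\delta)$ is classically achievable.
\end{theorem}

\begin{remark}
In parts {\rm(c)} and {\rm(d)} we may also start with a code that meets the distortion constraints only in expectation. By the law of large numbers, independent repetitions of it meet slightly larger thresholds with high probability.
\end{remark}

Both theorems are proved in Section~\ref{sec:proofs}.

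\section{Classical simulation of quantum codes}\label{sec:sim}

In this section the problem is arbitrary and no memoryless structure is assumed. Our first simulation theorem allows any shared state and any error probability.

\begin{theorem}\label{thm:sim}
Let the input have distribution $\mu$, and suppose that a predicting code of size $(M_1,\dots,M_L)$ succeeds with probability $p$. Then there is a constant $d$, depending only on this code, with the following property. For every $n$ there is a classical code of size $(M_1^n,\dots,M_L^n)$ which, given $n$ independent inputs, succeeds on all of them with probability at least
$$2^{-L}\,d^{-2}\,p^{2n}.$$
\end{theorem}

The second theorem does not require prediction, and it involves only one instance of the problem.

\begin{theorem}\label{thm:oneshot}
Suppose that a quantum code of size $(M_1,\dots,M_L)$ for a problem of product type succeeds with probability at least $p>0$ on every input $x\in\mx$. Assume that
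\begin{enumerate}
\item[\rm(a)] $p=1$, or
\item[\rm(b)] the code uses pairwise entanglement, or
\item[\rm(c)] $L=1$.
\end{enumerate}
Then there is a classical code of size $(NM_1,\dots,NM_L)$ that succeeds on every input, where
$$N=\big\lfloor 2^L p^{-2}\ln|\mx|\big\rfloor+1.$$
\end{theorem}

\noindent\textbf{Example.} Consider index coding with messages of total length $b$ bits. By masking the messages with a shared random string, we can turn a quantum code with average success probability $p$ into one with success probability $p$ on every input. So by part (c), entanglement saves at most $2\log(1/p)+\log b+O(1)$ bits compared with a classical code that never errs. Part (c) applies equally to the delivery phase of coded caching~\cite{MAN}, for any demands and any fixed classical placement, since the caches are then side information known to the server.

\medskip
Entanglement can increase the probability of success, and the square in Theorem~\ref{thm:sim} is the right price for this. The following is proved in Appendix~\ref{app:tight}.

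\begin{proposition}\label{prop:tight}
For every $0<a<2$ there is a problem with two decoders, a single acceptable output for each input, and one link of size $M_1=1$, with the following property. Some quantum code succeeds with probability $p\in(0,1)$, while every classical code of size $1$ succeeds on $n$ independent inputs with probability at most $p^{an}$.
\end{proposition}

\subsection{The covering lemma}

For each decoder $j$ and each value of $m_{S_j}$, let $g_j(\cdot|m_{S_j})$ be a probability distribution on $\mz_j$. Let the codebook entries $C_j(m_{S_j})$ be independent random variables with these distributions.

Let $q(m,z)$ be complex numbers that vanish whenever $\prod_jg_j(z_j|m_{S_j})=0$. For $T\subseteq[L]$ let $q_T(m_T,z_{J(T)})$ be the sum of $q(m,z)$ over all the other variables, and define
\begin{align}\label{eq:VT}
V_T=\sum_{m_T,\,z_{J(T)}}\frac{|q_T(m_T,z_{J(T)})|^2}{\prod_{j\in J(T)}g_j(z_j|m_{S_j})}.
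\end{align}
Here and below, terms with a zero denominator are omitted; their numerators vanish too.

\begin{lemma}\label{lem:cover}
Suppose that $V_T\leq1$ for all $T\subseteq[L]$. Then with probability at least
$$2^{-L}\Big|\sum_{m,z}q(m,z)\Big|^2$$
there exists $m$ such that $q\big(m,C_1(m_{S_1}),\dots,C_k(m_{S_k})\big)\neq0$.
\end{lemma}

\begin{proof}
Define the mean zero random variables
$$\xi_j(m_{S_j},z_j)=\frac{\mathbf 1[C_j(m_{S_j})=z_j]}{g_j(z_j|m_{S_j})}-1,$$
and let
$$W=\sum_{m,z}q(m,z)\prod_{j=1}^k\big(1+\xi_j(m_{S_j},z_j)\big).$$
Then $\Ex W=\sum_{m,z}q(m,z)$, and $W\neq0$ implies the event in the lemma. By the Cauchy-Schwarz inequality $|\Ex W|^2\leq\Pr[W\neq0]\;\Ex|W|^2$. So it suffices to show that $\Ex|W|^2\leq\sum_TV_T$.

For $J\subseteq[k]$ let $S(J)=\bigcup_{j\in J}S_j$. Expanding the product we get
$$W=\sum_{J\subseteq[k]}\ \sum_{m_{S(J)}}W_{J,m_{S(J)}},\qquad
W_{J,m_{S(J)}}=\sum_{z_J}q^J(m_{S(J)},z_J)\prod_{j\in J}\xi_j(m_{S_j},z_j),$$
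where $q^J(m_{S(J)},z_J)$ is the sum of $q$ over the other variables. The term $W_{J,m_{S(J)}}$ depends only on the entries $C_j(m_{S_j})$ with $j\in J$, and its average over any one of these entries is zero. Different pairs $(J,m_{S(J)})$ give different sets of entries. Hence the terms are orthogonal, and
\begin{align}\label{eq:orth}
\Ex|W|^2=\sum_{T\subseteq[L]}\ \sum_{m_T}\ \sum_{J:\,S(J)=T}\Ex|W_{J,m_T}|^2.
\end{align}

Now fix $T$ and $m_T$, and consider
$$U=\sum_{z_{J(T)}}q_T(m_T,z_{J(T)})\prod_{j\in J(T)}\big(1+\xi_j(m_{S_j},z_j)\big).$$
Expanding this product in the same way writes $U$ as a sum of orthogonal terms indexed by $J\subseteq J(T)$. If $S(J)=T$, then $J\subseteq J(T)$ and the term indexed by $J$ is exactly $W_{J,m_T}$. Therefore
$$\sum_{J:\,S(J)=T}\Ex|W_{J,m_T}|^2\leq\Ex|U|^2=\sum_{z_{J(T)}}\frac{|q_T(m_T,z_{J(T)})|^2}{\prod_{j\in J(T)}g_j(z_j|m_{S_j})},$$
where the equality holds because the indicators for different $z_{J(T)}$ are disjoint. Inserting this in~\eqref{eq:orth} completes the proof.
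\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}

Make the measurements projective, and let $d$ be the dimension of $\bA\bB_1\dots\bB_k$ after this is done. Success on input $x$ corresponds to the projection
$$\Pi_x=\sum_m\sum_{z\in\mv(x)}E(m,z|x)\otimes\bigotimes_{j=1}^kD_j(z_j|y_j(x),m_{S_j}).$$
Let $\Omega=\sum_x\mu(x)\Pi_x$. This is a positive semidefinite operator whose expectation in the shared state is $p$. So it has an eigenvalue at least $p$, and $\tr\,\Omega^n\geq p^n$. Computing this trace in a product basis, we find a unit vector $\ket\varphi=\ket\alpha\otimes\ket{\omega_1}\otimes\dots\otimes\ket{\omega_k}$ with
\begin{align}\label{eq:trace}
\bra\varphi\Omega^n\ket\varphi\geq p^n/d.
\end{align}

\noindent\textbf{The random codebooks:}
We write $\vec x=(x^{(1)},\dots,x^{(n)})$ for the $n$ inputs, and similarly $\vec y_j$, $\vec m$ and $\vec z$. Link $l$ carries $\vec m_l\in[M_l]^n$. Define the ordered products
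\begin{align*}
\vec E(\vec m,\vec z\,|\vec x)&=E(m^{(n)},z^{(n)}|x^{(n)})\cdots E(m^{(1)},z^{(1)}|x^{(1)}),\\
\vec D_j(\vec z_j|\vec y_j,\vec m_{S_j})&=D_j(z_j^{(n)}|y_j^{(n)},m^{(n)}_{S_j})\cdots D_j(z_j^{(1)}|y_j^{(1)},m^{(1)}_{S_j}),
\end{align*}
and let
$$g_j(\vec z_j|\vec y_j,\vec m_{S_j})=\big\|\vec D_j(\vec z_j|\vec y_j,\vec m_{S_j})\ket{\omega_j}\big\|^2.$$
This is the probability distribution of the outcomes of $n$ successive measurements on $\ket{\omega_j}$. For each $j$ and each $(\vec y_j,\vec m_{S_j})$, draw the output of decoder $j$ independently from this distribution. The encoder knows all the codebooks and all the side information. Given $\vec x$, she sends some $\vec m$ for which all $n$ output tuples are acceptable, if there is one.

\medskip
\noindent\textbf{The amplitudes:}
Fix $\vec x$. This also fixes every $\vec y_j$, which we now drop from the notation. If $z^{(i)}\in\mv(x^{(i)})$ for all $i$, let
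$$q(\vec m,\vec z)=\bra\alpha\vec E(\vec m,\vec z\,|\vec x)\ket\alpha\prod_{j=1}^k\bra{\omega_j}\vec D_j(\vec z_j|\vec m_{S_j})\ket{\omega_j},$$
and otherwise let $q(\vec m,\vec z)=0$. Then $q$ vanishes whenever some $g_j$ does, and
\begin{align}\label{eq:sumq}
\sum_{\vec m,\vec z}q(\vec m,\vec z)=\bra\varphi\Pi_{x^{(n)}}\cdots\Pi_{x^{(1)}}\ket\varphi.
\end{align}

\noindent\textbf{Bounding the partial sums:}
Fix $T\subseteq[L]$ and put $J=J(T)$. For a single input $x$ and a value $u$ of $(m_T,z_J)$, define
$$F(u|x)=\sum_{\substack{m,\ z\in\mv(x):\\ (m_T,z_J)=u}}E(m,z|x)\otimes\bigotimes_{j\notin J}D_j(z_j|y_j(x),m_{S_j}).$$
This operator acts on $\bA$ and on the registers $\bB_j$ with $j\notin J$. The $E(m,z|x)$ are mutually orthogonal projections. Hence for fixed $x$ the operators $F(u|x)$ are mutually orthogonal projections too, and
\begin{align}\label{eq:subinstrument}
\sum_u\|F(u|x)\ket v\|^2\leq\|\ket v\|^2\qquad\text{for every vector }\ket v.
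\end{align}

Let $\ket{\varphi'}=\ket\alpha\otimes\bigotimes_{j\notin J}\ket{\omega_j}$. For $j\in J$, the factor of $q$ that belongs to decoder $j$ depends only on $\vec u=(\vec m_T,\vec z_J)$. So it can be taken out of the sum that defines $q_T$. The remaining sum splits over the $n$ instances, and we obtain
$$q_T(\vec u)=\bra{\varphi'}F(u^{(n)}|x^{(n)})\cdots F(u^{(1)}|x^{(1)})\ket{\varphi'}\ \prod_{j\in J}\bra{\omega_j}\vec D_j(\vec z_j|\vec m_{S_j})\ket{\omega_j}.$$
Since $|\bra{\omega_j}\vec D_j\ket{\omega_j}|^2\leq g_j$, it follows that
$$V_T\leq\sum_{\vec u}\big\|F(u^{(n)}|x^{(n)})\cdots F(u^{(1)}|x^{(1)})\ket{\varphi'}\big\|^2\leq1.$$
In the last step we applied~\eqref{eq:subinstrument} $n$ times, starting with the sum over $u^{(n)}$.

\medskip
\noindent\textbf{Averaging over the inputs:}
Recall that $q$ is supported on acceptable outputs. By Lemma~\ref{lem:cover} and~\eqref{eq:sumq}, the random code succeeds on $\vec x$ with probability at least $2^{-L}|\bra\varphi\Pi_{x^{(n)}}\cdots\Pi_{x^{(1)}}\ket\varphi|^2$. The inputs are independent, so the average of $\Pi_{x^{(n)}}\cdots\Pi_{x^{(1)}}$ is $\Omega^n$. By convexity and~\eqref{eq:trace}, the average success probability is at least
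$$2^{-L}\,\bra\varphi\Omega^n\ket\varphi^2\geq2^{-L}d^{-2}p^{2n}.$$
Some choice of the codebooks attains this value. \hfill$\Box$

\subsection{Proof of parts (a) and (b) of Theorem~\ref{thm:oneshot}}

Since the problem is of product type, decoder $j$ produces an acceptable output exactly when it passes the projection
$$P_j(x,m_{S_j})=\sum_{z_j\in\mv_j(x)}D_j(z_j|y_j(x),m_{S_j}).$$
Given a state $\omega_j$ on $\bB_j$ for each $j$, consider the random classical code in which the output of decoder $j$ on $(y_j,m_{S_j})$ is drawn independently from the distribution $\tr\big(\omega_jD_j(\cdot|y_j,m_{S_j})\big)$. As before, the encoder looks for an $m$ that makes all outputs acceptable.

Fix $x$. We abbreviate $P_j=P_j(x,m_{S_j})$ and $E(m)=E(m|x)$, and we let $E(m_T)$ be the sum of $E(m)$ over the messages outside $T$. The entry of decoder $j$ at $m_{S_j}$ is acceptable with probability
$$\gamma_j(m_{S_j})=\tr(\omega_jP_j).$$
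We apply Lemma~\ref{lem:cover} to the indicators of these events, with weights supported on the tuple $(1,\dots,1)$. The weights are then numbers $q(m)$, and~\eqref{eq:VT} becomes
$$V_T=\sum_{m_T}\frac{|q_T(m_T)|^2}{\prod_{j\in J(T)}\gamma_j(m_{S_j})}.$$
So it is enough to have, for some state $\alpha$ on $\bA$ and for all $T$ and $m_T$,
\begin{align}\label{eq:spread}
|q_T(m_T)|^2\leq\tr\big(\alpha E(m_T)\big)\prod_{j\in J(T)}\gamma_j(m_{S_j}).
\end{align}
Indeed, \eqref{eq:spread} gives $V_T\leq1$, and for $T=[L]$ it shows that $q(m)=0$ whenever some $\gamma_j(m_{S_j})=0$.

\medskip
\noindent\textbf{Part (a):}
We may assume that the shared state is a pure state $\ket\psi$, by giving a purifying system to the encoder. Among all unit product vectors choose $\ket\varphi=\ket\alpha\otimes\ket{\omega_1}\otimes\dots\otimes\ket{\omega_k}$ maximizing $|\langle\varphi|\psi\rangle|$. Choose its phase so that $\Lambda=\langle\varphi|\psi\rangle>0$. Note that $\ket\varphi$ does not depend on $x$. By maximality, any operators $O_0,\dots,O_k$ satisfy
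\begin{align}\label{eq:closest}
\big|\bra\varphi O_0\otimes\dots\otimes O_k\ket\psi\big|\leq\Lambda\,\|O_0^\dagger\ket\alpha\|\prod_{j=1}^k\|O_j^\dagger\ket{\omega_j}\|.
\end{align}
Let $q(m)=\bra\varphi E(m)\ket\psi/\Lambda$, so that $\sum_mq(m)=1$. The code never fails, so $P_jE(m)\ket\psi=E(m)\ket\psi$ for all $j$ and $m$. For $j\in J(T)$ the projection $P_j$ depends on $m$ only through $m_T$. Hence
$$q_T(m_T)=\frac1\Lambda\,\bra\varphi E(m_T)\otimes\bigotimes_{j\in J(T)}P_j\ket\psi,$$
and~\eqref{eq:spread} follows from~\eqref{eq:closest}. By Lemma~\ref{lem:cover} the random code succeeds on $x$ with probability at least $2^{-L}$.

\medskip
\noindent\textbf{Part (b):}
First suppose that the shared state $\rho$ is a tensor product of bipartite states. Let $\alpha,\omega_1,\dots,\omega_k$ be its marginals, and let
$$q(m)=\tr\Big(\rho\,E(m)\otimes\bigotimes_{j=1}^kP_j\Big).$$
Then $\sum_mq(m)$ is the success probability $p(x)$ of the quantum code on $x$. Replacing $P_j$ by the identity for $j\notin J(T)$ can only increase $q(m)$, so
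$$0\leq q_T(m_T)\leq\tr\Big(\rho\,E(m_T)\otimes\bigotimes_{j\in J(T)}P_j\Big).$$
Now~\eqref{eq:spread} follows from Lemma~\ref{lem:finner} of Appendix~\ref{app:lemmas}. Thus the random code succeeds on $x$ with probability at least $2^{-L}p(x)^2$.

If $\rho$ is a mixture of such states, we first draw a component of the mixture and then draw the codebooks. By convexity the success probability on $x$ is still at least $2^{-L}p^2$.

\medskip
\noindent\textbf{Removing the error:}
In both parts we have found a random classical code of size $(M_1,\dots,M_L)$ that succeeds on each input with probability at least $2^{-L}p^2$. So for every distribution on $\mx$, some deterministic code succeeds with at least this probability. By Lemma~\ref{lem:greedy} of Appendix~\ref{app:lemmas}, there are $N$ such codes such that every input is handled by one of them. The encoder appends the index of that code to each message. Every decoder learns the index because $S_j\neq\emptyset$. \hfill$\Box$

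\subsection{Proof of part (c) of Theorem~\ref{thm:oneshot}}

Fix any distribution $\mu$ on $\mx$ and let
$$\Omega=\sum_x\mu(x)\sum_mE(m|x)\otimes\bigotimes_{j=1}^kP_j(x,m).$$
The largest eigenvalue $\lambda$ of $\Omega$ is at least $p$. Let $\ket\psi$ be a corresponding unit eigenvector, and choose $\ket\varphi$ and $\Lambda$ for this vector as in part (a). Using~\eqref{eq:closest} and then the Cauchy-Schwarz inequality,
\begin{align*}
\lambda=\frac{\bra\varphi\Omega\ket\psi}{\Lambda}
&\leq\sum_{x,m}\mu(x)\,\|E(m|x)\ket\alpha\|\prod_j\|P_j(x,m)\ket{\omega_j}\|\\
&\leq\Big(\sum_{x,m}\mu(x)\prod_j\bra{\omega_j}P_j(x,m)\ket{\omega_j}\Big)^{1/2}.
\end{align*}
So there is a value $m^*$ with $\sum_x\mu(x)\prod_j\bra{\omega_j}P_j(x,m^*)\ket{\omega_j}\geq p^2/M_1$.

This sum is the success probability when nothing is sent and each decoder independently samples its output from $\bra{\omega_j}D_j(\cdot|y_j,m^*)\ket{\omega_j}$. Hence some classical code of size $1$ succeeds with probability at least $p^2/M_1$ under $\mu$. Since $\mu$ was arbitrary, Lemma~\ref{lem:greedy} shows that $\lfloor M_1p^{-2}\ln|\mx|\rfloor+1\leq NM_1$ codes of size $1$ handle all inputs. The encoder sends the index of a suitable one. \hfill$\Box$

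\section{From simulation to rate regions}\label{sec:proofs}

The classical codes obtained so far may have a small probability of success. For a memoryless source, an informed encoder can repair this at a negligible cost in rate.

\begin{lemma}\label{lem:boost}
Suppose that there are classical codes with block lengths $s\to\infty$, rates at most $R_l+o(1)$, thresholds $\delta_j+o(1)$, and success probability $2^{-o(s)}$. Then $(R,\delta)$ is classically achievable.
\end{lemma}

The proof is standard and is given in Appendix~\ref{app:boost}.

\subsection{Proof of Theorem~\ref{thm:lossy}}

Let $p_t=2^{-o(t)}$ be the probability that appears in the hypothesis.

In case (a), apply Theorem~\ref{thm:sim} to the code of block length $t$, treating the whole block $x^t$ as one input. Choose $n$, depending on $t$, so large that $2^Ld^2\leq2^n$. We get a classical code of block length $s=nt$ with the same rates. If it succeeds on all $n$ blocks, then it meets the same thresholds on their concatenation. This happens with probability at least $(p_t^2/2)^n=2^{-o(s)}$, so Lemma~\ref{lem:boost} applies.

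In cases (c) and (d), let $\mathcal G\subseteq\mx^t$ be the set of sequences on which the quantum code succeeds with probability at least $p_t/2$. In case (b), let $\mathcal G$ be the set on which it succeeds with certainty. In all three cases $\mu^t(\mathcal G)\geq p_t/2$. Apply Theorem~\ref{thm:oneshot} with input set $\mathcal G$. We get a classical code that succeeds on all of $\mathcal G$, and whose message sets are larger by a factor of at most
$$2^{L+2}p_t^{-2}\,t\ln|\mx|+1=2^{o(t)}.$$
Again Lemma~\ref{lem:boost} applies. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:lossless}}

Suppose that there are quantum codes for the lossless problem with block lengths $t\to\infty$, rates at most $R_l+o(1)$, and success probability $2^{-o(t)}$. We claim that $R\in\mR^c$.

Let $\Delta_j(x,z_j)=\mathbf 1[z_j\neq f_j(x)]$, and take all thresholds to be zero. Each input has only one acceptable output, so the given codes are predicting codes. By part (a) of Theorem~\ref{thm:lossy} there are classical codes with rates at most $R_l+o(1)$ such that, with probability tending to one, all decoders are correct outside a fraction $\eta=o(1)$ of the positions. The encoder of a classical code knows which positions are wrong. She appends these positions and the source letters at them to every message, which costs rate at most $h(\eta)+\eta\log|\mx|=o(1)$. This proves the claim.

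The claim gives $\mR^q\subseteq\mR^c$, and the reverse inclusion is trivial. For the second statement, suppose that no $\epsilon$ has the stated property for some $R$. Then for every integer $i\geq1$ there is a quantum code with rates at most $R_l$, block length $t\geq i$ and success probability larger than $2^{-t/i}$. By the claim, $R\in\mR^c$. \hfill$\Box$

\section{Conclusion}

We have shown that entanglement does not enlarge the rate region of any lossless problem in which one informed encoder serves several decoders over noiseless classical links, and we have extended this to four classes of lossy codes. The proofs work with codes rather than with entropic expressions. In the main argument the dimension of the shared state appears only as a constant that is amortized over many uses. So a bound on the dimension of auxiliary registers is not always needed in order to compare a quantum region with its classical counterpart.

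One lossy case is left open: several links, entanglement that is not pairwise, a positive probability of error, and reconstructions that the encoder cannot predict. It arises already for two descriptions. The proof of Theorem~\ref{thm:sim} does not cover it, because a decoder that does not know $x$ cannot apply the coarse projection $P_j(x,m_{S_j})$. The proof of part (a) of Theorem~\ref{thm:oneshot} does not cover it either, because a small error may have a large overlap with the closest product state. A second open question is whether entanglement helps in coded caching when it is also used in the placement phase. There the encoder does not yet know the demands, so she is no longer fully informed.

\appendix

\vspace{.3in}
\begin{center}
\textbf{\Large Appendix}
\end{center}

\section{Two useful lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:greedy}
Let $\mathcal F$ be a family of subsets of a finite set $\mathcal U$, and let $\gamma>0$. Suppose that for every distribution on $\mathcal U$ some member of $\mathcal F$ has probability at least $\gamma$. Then $\lfloor\gamma^{-1}\ln|\mathcal U|\rfloor+1$ members of $\mathcal F$ cover $\mathcal U$.
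\end{lemma}

\begin{proof}
Apply the hypothesis repeatedly to the uniform distribution on the points that are not yet covered. After $r$ steps at most $|\mathcal U|e^{-\gamma r}$ points remain, and this is less than one when $r>\gamma^{-1}\ln|\mathcal U|$.
\end{proof}

The next lemma is a case of the quantum Finner inequality~\cite{Renou}. We include a proof for completeness.

\begin{lemma}\label{lem:finner}
Let $\rho$ be a tensor product of bipartite states, one for each pair of parties. Let $\rho_v$ be the marginal of party $v$, and let $O_v$ be a projection acting on that party. Then
$$\tr\Big(\rho\bigotimes_vO_v\Big)^2\leq\prod_v\tr(\rho_vO_v).$$
\end{lemma}

\begin{proof}
Purify each bipartite state and give the purifying system to one of its two parties. So we may assume that the pair $e$ shares $\sum_i\sqrt{\lambda_e(i)}\,\ket i\ket i$. Let $\widetilde O_v=\rho_v^{1/4}O_v\rho_v^{1/4}$. In the Schmidt bases,
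$$\tr\Big(\rho\bigotimes_vO_v\Big)=\sum_{(i_e),\,(i'_e)}\ \prod_v\big\langle(i_e)_{e\ni v}\big|\,\widetilde O_v\,\big|(i'_e)_{e\ni v}\big\rangle.$$
Each index pair $(i_e,i'_e)$ occurs in exactly two factors. When two tensors are contracted along all their common indices, the Frobenius norm of the result is at most the product of their Frobenius norms. Contracting the factors one at a time, we see that the right hand side is at most $\prod_v\|\widetilde O_v\|_2$. Finally, by the Cauchy-Schwarz inequality,
$$\|\widetilde O_v\|_2^2=\tr\big[(O_v\rho_v^{1/2})^2\big]\leq\|O_v\rho_v^{1/2}\|_2^2=\tr(\rho_vO_v).$$
\end{proof}

\section{Proof of Lemma~\ref{lem:boost}}\label{app:boost}

Let $\math{A}\subseteq\mx^s$ be the set of sequences on which the given code succeeds. There are at most $(s+1)^{|\mx|}$ types. So for some type $\nu$, with type class $\mathcal T$, we have $\mu^s(\mathcal A\cap\mathcal T)\geq2^{-\epsilon s}$, where $\epsilon=o(1)$. This has two consequences.

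First, $\mu^s(\mathcal T)\leq2^{-sD(\nu\|\mu)}$, where $D(\cdot\|\cdot)$ is the relative entropy. Hence $D(\nu\|\mu)\leq\epsilon$, and $\|\nu-\mu\|_1=o(1)$ by Pinsker's inequality.

Second, all sequences in $\mathcal T$ are equally likely, so $|\mathcal A\cap\mathcal T|\geq2^{-\epsilon s}|\mathcal T|$. A uniformly random permutation of the positions therefore maps any given element of $\mathcal T$ into $\mathcal A$ with probability at least $2^{-\epsilon s}$. By Lemma~\ref{lem:greedy}, there is a list of at most $2^{\epsilon s}s\ln|\mx|+1$ permutations such that each element of $\mathcal T$ is mapped into $\mathcal A$ by one of them.

With probability tending to one, the type of the source sequence $x^s$ is within $s^{-1/3}$ of $\mu$. In that case $x^s$ differs from some $u^s\in\mathcal T$ in at most $\eta s$ positions, where $\eta=o(1)$. The encoder picks a permutation from the list that maps $u^s$ into $\mathcal A$, and encodes the permuted sequence with the given code. To every message she appends the index of the permutation, the positions where $u^s$ and $x^s$ differ, and the letters of $u^s$ at those positions. The additional rate is at most $\epsilon+h(\eta)+\eta\log|\mx|+o(1)=o(1)$.

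Decoder $j$ can now compute $y_j(u_1)\dots y_j(u_s)$. It permutes this sequence, applies the given decoder, and undoes the permutation on the output. The result meets the thresholds with respect to $u^s$, and its distortion with respect to $x^s$ is larger by at most $\eta$. \hfill$\Box$

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

We adapt the Khot-Vishnoi game, as analyzed in~\cite{BRSW}. Choose $\theta\in(0,1)$ with $2/(1+\theta)>a$, and let $K\geq2$ be a power of two. The input is a pair $x=(v_1,v_2)$ of uniform vectors in $\{\pm1\}^K$. Their coordinates form independent pairs, each with correlation $\theta$. Let $\mathcal H$ be the Hadamard code, which is a subgroup of $\{\pm1\}^K$ consisting of $K$ orthogonal vectors. Decoder $j\in\{1,2\}$ is given the coset $v_j\mathcal H$ and must output $v_j$.

In the quantum code the two decoders share a maximally entangled state of dimension $K$. Each measures in the orthonormal basis formed by its coset, scaled by $1/\sqrt K$. Both are correct with probability
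$$p=\frac1K\,\Ex\Big(\frac{\langle v_1,v_2\rangle}{K}\Big)^2\in\Big[\frac{\theta^2}{K},\frac1K\Big].$$

Now consider a classical code of size $1$ for $n$ inputs. Each decoder is correct on at most one point of each coset of $\mathcal H^n$, that is, on a subset of $\{\pm1\}^{Kn}$ of density at most $K^{-n}$. The two-function hypercontractive inequality~\cite[Chapter 9]{ODonnell} states that $\theta$-correlated uniform vectors fall in sets of densities $\beta_1$ and $\beta_2$ with probability at most $(\beta_1\beta_2)^{1/(1+\theta)}$. So the classical success probability is at most $K^{-2n/(1+\theta)}$. For large $K$ we have $K^{-2/(1+\theta)}\leq(\theta^2/K)^a\leq p^a$. \hfill$\Box$

\end{document}
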